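\documentclass[11pt]{article}

\usepackage{latexsym,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{Limits of the Gittins index recursion \\ for sequential multistage jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mean holding costs in the M/G/1 queue are minimized by the Gittins index policy. For sequential multistage jobs, which pass through $J$ independent stages in a fixed order, Aalto found a recursion for this index. It needs the service time distributions of all later stages, and it needs the current stage to be observable. In this paper, we determine how much is lost when either input is withheld, assuming that the stages have densities and finite means.

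Cutting the recursion into blocks of $k$ stages multiplies the cost by at most $\lceil J/k\rceil$, at every load. No policy that sees only the current and the next $k-1$ stage distributions has a better worst-case guarantee. This holds even if all hazard rates are decreasing and the policy may consult a bounded number of Gittins index values of the other stages.

For a single class of jobs with monotone hazard rates in all stages, hiding the stages costs a worst-case factor of $(\frac14+o(1))\ln\frac1{1-\rho}$ as the load $\rho$ tends to $1$. The worst case is taken, at each load, over the distributions and the number of stages. Two monotone stages already give the logarithmic order. Without monotonicity, two stages exceed the bound by an asymptotic factor of at least four.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Jobs of $K$ classes arrive at a single server according to independent Poisson processes, with total load $\rho<1$. Until it departs, a job incurs holding costs at a rate $h>0$ that depends on its class. The scheduler may preempt, but it does not know the remaining service times. The mean holding cost per time unit is then minimized by always serving a job with the highest {\em Gittins index} \cite{Git89,Scu21}. For an ordinary job with service time $S$ and attained service $a$, this index is
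\begin{equation}
G(a)=h\sup_{\Delta>0}\frac{P\{S-a\le\Delta\mid S>a\}}{E[\min\{S-a,\Delta\}\mid S>a]}.
\label{eq:single}
\end{equation}

\subsection{Multistage jobs}

A {\em sequential multistage job} \cite{Scu18,Aal21} consists of stages $1,\ldots,J$ with independent service times $S_1,\ldots,S_J$, served in this order. The scheduler observes the current stage $j$ and the service $a$ attained in it. Let $G(j,a)$ be the Gittins index of the whole job, and let $G_j(a)$ be the index (\ref{eq:single}) of stage $j$ alone. For two stages with monotone hazard rates, Aalto \cite{Aal21} proved that $G(2,a)=G_2(a)$ and
\begin{equation}
G(1,a)=h\sup_{\Delta\ge0}\frac{P\{S_2\le\Delta\}}{\frac{h}{G_1(a)}+E[\min\{S_2,\Delta\}]}.
\label{eq:aalto}
\end{equation}
He later extended the recursion to general sequential multistage jobs \cite{Aal22}.

In (\ref{eq:aalto}), the current stage enters through a single index value, but the later stage enters through its entire distribution. The formula also presupposes that stage completions are reported to the scheduler.

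\subsection{Contribution and structure of the paper}

We study two questions on how far the recursion can be simplified:
\begin{itemize}
\item Can the distributions of the later stages be replaced by a few of their Gittins index values, at least approximately?
\item How much is lost if the stages are not observed at all?
\end{itemize}

For the first question, split each job into blocks of $k$ consecutive stages and apply the recursion only within the current block. We prove that this policy is within a factor
\[
\lceil J/k\rceil
\]
of the optimum, for all loads and weights and all stage distributions with densities and finite means (Theorem~\ref{thm:block}). We then show that no policy with a lookahead of $k$ stages has a better worst-case guarantee (Theorem~\ref{thm:lower}). The lower bound is approached in heavy traffic and uses only decreasing hazard rates. It allows the policy unlimited memory and any fixed number of adaptive queries to the indexes of later stages whenever the index of the current stage changes. For $k=1$, this says that a bounded number of index values of the later stages is, in the worst case, worth no more than ignoring these stages. For the two-stage jobs of \cite{Aal21}, the loss is exactly a factor of $2$.

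For the second question, consider a single class of jobs. Let $C^*$ be the optimal cost, and let $\bar C$ be the optimal cost when only the total attained service of each job is observed. Over all numbers of stages and all stage distributions with monotone hazard rates, we prove that
\begin{equation}
\sup\frac{\bar C}{C^*}=\Big(\frac14+o(1)\Big)\ln\frac1{1-\rho},
\qquad\rho\to1,
\label{eq:quarter}
\end{equation}
where the distributions may depend on $\rho$ (Theorems~\ref{thm:blind} and \ref{thm:examples}). This is how far the multistage index can improve on the ordinary one under the monotonicity assumption of \cite{Aal21}. Two monotone stages achieve a constant of at least $1/(3\pi)$. The assumption matters: two stages, one of them nonmonotone, achieve a constant of at least $1$.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:relaxed} collects the tools. The two questions are treated in Sections~\ref{sec:block} and \ref{sec:blind}, and Section~\ref{sec:concl} concludes. The four theorems are proved in Appendices~\ref{app:block}--\ref{app:examples}.

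\subsection{Related work}

Multistage jobs were introduced by Scully et al.\ \cite{Scu18}. They observed that the initial indexes of two stages do not determine the exact index of their composition, and they showed by examples that using the stages can reduce the mean delay considerably. As far as we know, neither effect has been quantified in the worst case.

The work closest to Section~\ref{sec:block} is that of Lindermayr et al.\ \cite{Lin26}. There, arrivals are adversarial, and the length of each of $J$ operations is revealed when the operation becomes active. Serving the shortest current operation is $J$-competitive if the operation lengths are nondecreasing within each job, but its competitive ratio is unbounded otherwise, even for $J=2$. With Poisson arrivals, our Theorem~\ref{thm:block} needs no such ordering. Lemma~\ref{lem:split} uses their idea of regarding the operations as separate jobs. The use of stages that are either negligible or of unit length in Theorem~\ref{thm:lower} parallels the adversarial lower bounds in \cite{Mot94,Lin26}. It is also known that distorting the Gittins index by a bounded factor changes the cost by a bounded factor \cite{Scu23}. This does not apply here, since the index of a block can exceed that of the job by an arbitrary factor.

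Concerning Section~\ref{sec:blind}, knowing the exact service times reduces the mean delay in heavy traffic by a factor $O(\ln\frac1{1-\rho})$ under a moment condition \cite{Ban18}. In the M/M/1 queue, the factor is $(1+o(1))\ln\frac1{1-\rho}$ \cite{Ban05}. These results suggest the order of growth in (\ref{eq:quarter}), but they give neither the constant nor a lower bound for observed stages. Our examples use the known effect that identifying a small class of very long jobs is enough for a large gain \cite{Che21}.

The representation of holding costs as an integral of work, on which both parts rest, is due to Scully et al.\ \cite{Scu20,Scu21}.

\section{Optimal scheduling problem}
\label{sec:model}

Let $\lambda$ be the total arrival rate. The class of a job determines its weight $h$ and the distributions of $S_1,\ldots,S_J$. Given the class, these are independent, and each has a density on $(0,\infty)$ and a finite mean. Expectations for a generic job include an average over its class. We write
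\[
S=S_1+\cdots+S_J,\qquad\rho=\lambda E[S]<1,\qquad\eps=1-\rho,\qquad L=\ln\frac1\eps.
\]
A stage is {\em DHR} ({\em IHR}) if its hazard rate $\mu_j(a)$, taken right-continuous, is nonincreasing (nondecreasing). For a DHR stage, (\ref{eq:single}) gives $G_j(a)=h\mu_j(a)$.

Policies are nonanticipating and work-conserving, and they start afresh in each busy period. They may randomize and share the server. The steady-state mean holding cost of policy $\pi$ is $C^\pi$, and $C^*=\inf_\pi C^\pi$.

Let $X(t)$, $0\le t<S$, be the state of a job after $t$ units of service, consisting of its class and the pair $(j,a)$. A {\em stopping rule} $\tau$ is a possibly randomized stopping time for the further service of a job, not exceeding its remaining service time. The Gittins index of a state is the supremum of $hP\{\text{completion by }\tau\}/E[\tau]$ over the rules with $E[\tau]>0$. Within a class,
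\begin{equation}
\frac h{G_j(a)}\le\frac h{G(j,a)}\le\frac h{G_j(a)}+\sum_{i>j}E[S_i].
\label{eq:sandwich}
\end{equation}
The first inequality follows by restricting a rule to stage $j$. The second follows by extending a rule for stage $j$ so that the job is run to the end whenever that stage is completed.

Every index used below is the Gittins index of the job, of a block of its stages, or of the job with its stages hidden. The corresponding {\em index policy} is understood in the usual continuous-time sense (cf.\ \cite{Man87}). After each arrival, departure or observed stage completion, a level $\ell$ is lowered from $\infty$, and every job is served until its index falls below $\ell$. Jobs that need a positive amount of service at the same level are served one after another. Otherwise the server is shared. Between these events, the index of a job is a supremum of continuous functions of its attained service, and hence lower semicontinuous. Therefore, at any time, all jobs have index at most $\ell$, except possibly one, which is then served alone.

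\section{Relaxed problem and the cost of a policy}
\label{sec:relaxed}

As in \cite{Aal21}, we attach a price $\nu$ to each unit of work and consider one job at a time. For a job in state $x$, define
\[
\Phi(x,\nu)=\inf_\tau\big(\nu E[\tau]+hP\{\text{no completion by }\tau\}\big).
\]
In addition, let
\begin{equation}
z_\nu(t)=\inf\{s\ge0:\ t+s=S\ \text{ or }\ G(X(t+s))<\nu\}.
\label{eq:z}
\end{equation}
Lemmas~\ref{lem:phi}--\ref{lem:cost} are essentially known \cite{Scu18b,Scu20,Scu21}. We give them in the form that we need.

\begin{lemma}
\label{lem:phi}
For any state $x$ and $\nu\in(0,\infty]$, with $\Phi(x,\infty)=h$,
\[
\int_0^\nu E[z_s(t)\mid X(t)=x]\dd s=\Phi(x,\nu).
\]
\end{lemma}

\paragraph{Proof}
By the basic optimal stopping property of the Gittins index \cite[Sec.~VI]{Scu21}, the infimum defining $\Phi(x,\nu)$ is attained by stopping when the index falls below $\nu$. Thus, $E[z_\nu(t)\mid X(t)=x]$ is a supergradient of the concave function $\Phi(x,\cdot)$. If $R>0$ is the remaining service time, then $E[\min\{\nu R,h\}]\le\Phi(x,\nu)\le\min\{\nu E[R],h\}$. This gives the limits $0$ and $h$ at the two ends.
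\hfill$\Box$
\vskip 6pt

Suppose that each job carries countably many disjoint intervals $[t_1,t_2)\subset[0,S)$, determined by its class and service times. We call them {\em runs}. Let $z(t)=t_2-t$ within a run and $z(t)=0$ elsewhere. The function (\ref{eq:z}) is of this form for each of our indexes.\footnote{The left endpoints belong to the runs. If the index is at least $\nu$ throughout an interval just after $t$, then continuing up to the end of that run costs at most $h$ in the relaxed problem from each point of the interval. By continuity, the same holds from $t$, so the index at $t$ is at least $\nu$.} Let $Z$ be the sum of $z$ over the jobs in the system, each evaluated at its attained service.

\begin{lemma}
\label{lem:work}
Let $b=\lambda E[\int_0^Sz(t)\dd t]$ and $d=1-\lambda E[z(0)]$. Under any policy, $E[Z]\ge b/d$. Equality holds under an index policy if $z$ is defined by (\ref{eq:z}) from the index of that policy.
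\end{lemma}

\paragraph{Proof}
The process $Z$ decreases at the rate $u\in[0,1]$ at which jobs in runs are served, and it jumps by $\xi$ when a run of length $\xi$ starts. Starting from an empty system,
\[
Z(T)^2+2\int_0^Tu(t)Z(t)\dd t=\sum_{\text{runs started by }T}(2Z_-\xi+\xi^2),
\]
where $Z_-$ is the value before the jump and simultaneous jumps are taken in any order. The terms $\xi^2$ of one job add up to $2\int_0^Sz(t)\dd t$. The terms $2Z_-\xi$ at arrival times have total mean $2(1-d)E[\int_0^TZ(t)\dd t]$. Taking $T$ to be the end of the first busy period and dropping the other terms $2Z_-\xi$, we get $E[Z]\ge(1-d)E[Z]+b$, which gives the first claim.

Now consider the index policy. While $\ell\ge\nu$, all service goes to runs that are already in progress. While $\ell<\nu$, only a job that is served alone can be in a run. Stage completions almost surely do not coincide. Hence $u=1$ whenever $Z>0$, and the dropped terms vanish. For deterministic $T$, we have $E[Z(t)]\le\rho t<\infty$, and the identity gives $d\int_0^TE[Z(t)]\dd t\le bT$. Let $T\to\infty$.
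\hfill$\Box$
\vskip 6pt

From now on, $Z_\nu$, $b(\nu)$ and $d(\nu)$ refer to the runs (\ref{eq:z}) of the Gittins index $G(j,a)$. Since $z_\nu$ is nonincreasing in $\nu$, the function $b$ is nonincreasing and $d$ is nondecreasing, with $\eps\le d\le1$. By Lemma~\ref{lem:phi},
\begin{equation}
\int_0^\nu b=\lambda E\Big[\int_0^S\Phi(X(t),\nu)\dd t\Big],
\qquad
\int_0^\infty b=\lambda E[hS].
\label{eq:B}
\end{equation}

\begin{lemma}
\label{lem:cost}
$C^*=\int_0^\infty b(\nu)/d(\nu)\dd\nu$.
\end{lemma}

\paragraph{Proof}
Condition on the states of the jobs present and apply Lemma~\ref{lem:phi} with $\nu=\infty$. This gives $C^\pi=\int_0^\infty E[Z_\nu]\dd\nu$ for any policy $\pi$. Now apply Lemma~\ref{lem:work}.
\hfill$\Box$
\vskip 6pt

The next lemma lets us compare such integrals when the integrands are not ordered pointwise. Part (i) is Hardy's lemma.

\begin{lemma}
\label{lem:compare}
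Let $b_1,b_2\ge0$ satisfy $\int_0^\nu b_1\le\int_0^\nu b_2$ for all $\nu$.
\begin{itemize}
\item[(i)] If $w\ge0$ is nonincreasing, then $\int_0^\infty b_1w\le\int_0^\infty b_2w$.
\item[(ii)] Assume that $b_2$ is nonincreasing and integrable. Let $d_1,d_2$ take values in $[\eps,1]$, with $d_1$ nondecreasing and $\int_0^\nu d_1\ge\int_0^\nu d_2$ for all $\nu$. Then $\int_0^\infty b_1/d_1\le\int_0^\infty b_2/d_2$.
\end{itemize}
\end{lemma}

\paragraph{Proof}
{\em (i)} Up to a null set, $w$ is a mixture of indicators of intervals $(0,\nu)$.

{\em (ii)} Let $I=\int b_2/d_1<\infty$. By (i) with $w=1/d_1$, we have $\int b_1/d_1\le I$. By (i) applied to the pair $d_2,d_1$ with $w=b_2/d_1^2$, we have $\int b_2d_2/d_1^2\le I$. The Cauchy--Schwarz inequality now gives
\[
I^2\le\int\frac{b_2}{d_2}\int\frac{b_2d_2}{d_1^2}\le I\int\frac{b_2}{d_2}.
\]
\hfill$\Box$

\section{Price of truncating the recursion}
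\label{sec:block}

In this section, fix $1\le k\le J$ and let $n=\lceil J/k\rceil$. Split the stages into $n$ blocks of at most $k$ consecutive stages. The {\em block policy} is the index policy in which a job gets the Gittins index of its current block, regarded as a job of its own with weight $h$. For $k=1$, this index is just $G_j(a)$. Let $\hat z_\nu$ be defined by (\ref{eq:z}) from the block index. Note that its runs may extend over several blocks.

\begin{lemma}
\label{lem:split}
For any state $x$ and $\nu>0$,
\begin{align}
\int_0^\infty E[\hat z_s(t)\mid X(t)=x]\dd s&\ge h,
\label{eq:split1}\\
\int_0^\nu E[\hat z_s(t)\mid X(t)=x]\dd s&\le\int_0^\nu E[z_{s/n}(t)\mid X(t)=x]\dd s.
\label{eq:split2}
\end{align}
\end{lemma}

\paragraph{Proof}
Number the unfinished blocks $1,\ldots,n'$, where $n'\le n$. Regard them as separate jobs, the first in its current state and the others in their initial states. Let $z_s^{(i)}$ and $\Phi_i$ be the corresponding stopping times (\ref{eq:z}) and relaxed costs. Then
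\[
z_s^{(1)}\le\hat z_s(t)\le\sum_{i=1}^{n'}z_s^{(i)}.
\]
By Lemma~\ref{lem:phi}, this proves (\ref{eq:split1}) and bounds the left hand side of (\ref{eq:split2}) by $\sum_i\Phi_i(\nu)$.

Take any stopping rule $\tau$ for the whole job. Since the blocks are independent, the service that $\tau$ gives to block $i$ is a randomized stopping rule for that block. If the job is not completed, at most $n$ blocks are left unfinished. Thus,
\[
\sum_i\Phi_i(\nu)\le\nu E[\tau]+nhP\{\text{no completion by }\tau\}.
\]
The infimum over $\tau$ is $n\Phi(x,\nu/n)$, which is the right hand side of (\ref{eq:split2}) by Lemma~\ref{lem:phi}.
\hfill$\Box$

\begin{theorem}
\label{thm:block}
For any instance of the model of Section~\ref{sec:model}, the cost of the block policy is at most $\lceil J/k\rceil\,C^*$.
\end{theorem}

\paragraph{Proof}
See Appendix~\ref{app:block}.
\hfill$\Box$
\vskip 6pt

We now define the policies to which the lower bound applies.

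\begin{definition}
A {\em $(k,m)$-policy} may depend on all parameters of the instance, and it observes the weight and the pair $(j,a)$ of each job. It is not told the class of a job, but it obtains, and may remember, the following information:
\begin{itemize}
\item[(i)] When the job enters stage $j$, the distributions of its stages up to $j+k-1$ are disclosed.
\item[(ii)] For each value that the pair $(j,G_j(a))$ takes during the service of the job, the policy may ask for at most $m$ values $G_i(a')$ of that job, choosing $i$ and $a'$ adaptively.
\end{itemize}
\end{definition}

The block policy is a $(k,0)$-policy. Any index rule of the form
\[
\Psi_j\big(G_j(a),G_{j+1}(0),\ldots,G_J(0)\big)
\]
gives a $(1,J)$-policy. So does a rule that evaluates each later index at a point depending on $G_j(a)$, such as $G_2(1/G_1(a))$.

A DHR distribution is determined by its index function. The next lemma shows that boundedly many values of this function can nevertheless miss almost all of the work.

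\begin{lemma}
\label{lem:types}
Let $M\ge1$ be an integer and $0<\delta\le1/2$. There are disjoint intervals $I_1,\ldots,I_M$ and DHR distributions of types $0,1,\ldots,M$ with the following properties:
\begin{itemize}
\item[(i)] Every hazard rate is at least $1$ and takes at most $M+1$ values;
\item[(ii)] The hazard rates of types $0$ and $i\ge1$ differ only on $I_i$;
\item[(iii)] Type $0$ has mean at least $e^{-M\delta}$, and the other types have mean at most $3\delta$.
\end{itemize}
\end{lemma}

\paragraph{Proof}
Let $H_i=\delta^{-2(M-i)}$ for $0\le i\le M$. Let $I_1,\ldots,I_M$ be consecutive half-open intervals, starting at $0$, of lengths $\delta/H_i$. Their total length is at most $2\delta$. Type $0$ has hazard rate $H_i$ on $I_i$ and $1$ after $I_M$. Type $i$ is the same, except that its hazard rate on $I_i$ is $H_{i-1}$. All these hazard rates are nonincreasing, and (i) and (ii) are clear. Type $0$ survives all the intervals with probability $e^{-M\delta}$. Type $i$ does so with probability at most $e^{-H_{i-1}\delta/H_i}=e^{-1/\delta}\le\delta$. This gives (iii).
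\hfill$\Box$

\begin{theorem}
\label{thm:lower}
Let $m\ge0$ and $c<\lceil J/k\rceil$. There are finitely many classes with fixed proportions, unit weights and $J$ DHR stages each, such that, for all $\rho$ sufficiently close to $1$, every $(k,m)$-policy $\pi$ satisfies $C^\pi\ge c\,C^*$.
\end{theorem}

\paragraph{Proof}
See Appendix~\ref{app:lower}.
\hfill$\Box$

\begin{corollary}
For every fixed $m$, the best worst-case ratio $C^\pi/C^*$ achievable by $(k,m)$-policies is exactly $\lceil J/k\rceil$. The same holds if all stages are required to be DHR.
\end{corollary}

\section{Price of hiding the stages}
\label{sec:blind}

In this section, there is a single class and $h=1$. Costs are then mean numbers of jobs, and ratios of costs are ratios of mean delays. If the stages are hidden, a job is an ordinary job with service time $S$. We mark the quantities of this single-stage model with a bar: $\bar G$, $\bar z_\nu$, $\bar\Phi$, $\bar b$, $\bar d$, and the optimal cost $\bar C=\int\bar b/\bar d$. Define
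\[
q(t)=\lambda P\{S>t\},\qquad
D(t)=1-\lambda E[\min\{S,t\}]=\eps+\int_t^\infty q(s)\dd s.
\]
For a parameter $A\ge2$, let
\[
\alpha=\frac A{A-1},\qquad
\kappa=\frac{\alpha^2}{4\big(e^{-\alpha/(2A)}-e^{-\alpha A/2}\big)^2}=\frac14+O(1/A).
\]
The following lemma is the only place where the upper bound uses monotone hazard rates, and it is the source of the constant $1/4$.

\begin{lemma}
\label{lem:mono}
Assume that $E[S]=1$ and that every stage is IHR or DHR. For $t\ge A^2$,
\[
\frac1{D(t)}\le\kappa t\int_{1/(At)}^{A/t}\frac{\dd\nu}{d(\nu)}.
\]
\end{lemma}

\paragraph{Proof}
All sums over $j$ below run over the DHR stages. Let
\[
v(x)=\lambda\sum_j\int_0^\infty P\{S_j>a\}\,1_{\{\mu_j(a)<x\}}\dd a.
\]
Fix $\nu\le1/A$. Put $\nu'=\nu/(1-\nu)$ and $a_j=\inf\{a:\mu_j(a)<\nu'\}$.

In an IHR stage $i$, we have $1/G_i(a)\le E[S_i-a\mid S_i>a]\le E[S_i]$, so $G(i,a)\ge1$ by (\ref{eq:sandwich}). In a DHR stage $j$, (\ref{eq:sandwich}) shows that $G(j,a)<\nu$ implies $\mu_j(a)<\nu'$. Hence
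\[
S-z_\nu(0)\le\sum_j1_{\{S_j>a_j\}}\Big(S_j-a_j+\sum_{i>j}S_i\Big).
\]
Moreover, $P\{S_j>a_j\}\le\nu'E[(S_j-a_j)^+]$. Taking expectations and using independence, we get
\[
d(\nu)\le\eps+(1+\nu')v(\nu')\le\alpha\big(\eps+v(\alpha\nu)\big).
\]
For a DHR stage, $P\{S_j>a\}e^{-t\mu_j(a)}\le P\{S_j>a+t\}$. Therefore
\begin{align*}
\int_0^{1/A}te^{-\alpha t\nu}d(\nu)\dd\nu
&\le\int_0^\infty te^{-tx}\big(\eps+v(x)\big)\dd x\\
&=\eps+\lambda\sum_j\int_0^\infty P\{S_j>a\}e^{-t\mu_j(a)}\dd a\\
&\le\eps+\lambda\sum_jE[(S_j-t)^+]\ \le\ D(t).
\end{align*}
Since $A/t\le1/A$, the Cauchy--Schwarz inequality gives
\[
\frac1{\kappa t}=\Big(\int_{1/(At)}^{A/t}\sqrt t\,e^{-\alpha t\nu/2}\dd\nu\Big)^2
\le D(t)\int_{1/(At)}^{A/t}\frac{\dd\nu}{d(\nu)}.
\]
\hfill$\Box$
\vskip 6pt

The next lemma concerns only the hidden model, and it is the source of the factor $L$. Roughly speaking, if the index stays above $\nu$ for a time much longer than $L/\nu$, then hardly any work is left to be done at this level.

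\begin{lemma}
\label{lem:theta}
Assume that $E[S]=1$. There is a nonincreasing function $\theta:(0,\infty)\to[0,\infty)$ with the following properties:
\begin{itemize}
\item[(i)] $D(\theta(\nu))\le\alpha\bar d(\nu)$ for all $\nu$;
\item[(ii)] For all $x>0$,
\[
\int_0^\infty\theta(\nu)\,1_{\{1/A\le x\theta(\nu)\le A\}}\dd\nu\le\alpha(L+4\ln A).
\]
\end{itemize}
\end{lemma}

\paragraph{Proof}
Let $g(t)=\inf_{s\le t}\bar G(s)$, with $g(t)=0$ when $q(t)=0$, and let $t_\nu=\inf\{t:g(t)<\nu\}$. Then $\bar d(\nu)=D(t_\nu)$. Define $r(t)=\int_t^\infty g(s)q(s)\dd s$. By Lemma~\ref{lem:phi} with $\nu=\infty$, Fubini's theorem and Markov's inequality,
\begin{equation}
r(t)\le\int_t^\infty q(s)\inf_{t\le s'\le s}\bar G(s')\dd s=q(t)\le\frac1t.
\label{eq:r}
\end{equation}
Now define
\[
\gamma(t)=\min\{g(t),Ar(t)/\eps\},\qquad\theta(\nu)=\inf\{t:\gamma(t)<\nu\}.
\]
Since $\gamma$ decreases to $0$ and $\gamma\le g$, the value $\theta(\nu)$ is finite and at most $t_\nu$.

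\vskip 3pt
{\em (i)} If $\theta(\nu)<t<t_\nu$, then $\gamma(t)<\nu\le g(t)$, so $r(t)<\nu\eps/A$. Thus $\int_t^{t_\nu}q\le r(t)/\nu<\eps/A$. It follows that $D(\theta(\nu))\le\bar d(\nu)+\eps/A\le\alpha\bar d(\nu)$.

\vskip 3pt
{\em (ii)} Let $t_0=1/(A^2x)$, $t_1=A/x$ and $\Gamma(t)=\int_{t_0}^t\gamma$. By (\ref{eq:r}), $r'=-gq\le-\gamma r$ almost everywhere. Hence $re^\Gamma$ is nonincreasing, and, for $t\ge t_0$,
\[
(e^\Gamma)'=\gamma e^\Gamma\le\frac A\eps re^\Gamma\le\frac A\eps r(t_0)\le\frac A{\eps t_0}.
\]
Thus $e^{\Gamma(t_1)}\le At_1/(\eps t_0)=A^4/\eps$. When $At_0\le\theta\le t_1$, we have $\theta\le\alpha\int_{t_0}^{t_1}1_{\{\theta>t\}}\dd t$. In addition, $\theta(\nu)>t$ implies $\nu\le\gamma(t)$. So the integral in (ii) is at most $\alpha\Gamma(t_1)$.
\hfill$\Box$

\begin{theorem}
\label{thm:blind}
Consider a single class of jobs with any number of stages, each of which is IHR or DHR. For any $A\ge2$,
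\[
\frac{\bar C}{C^*}\le\alpha^2\kappa\big(\alpha(L+4\ln A)+3A^3\big).
\]
In particular, $\bar C/C^*\le L/4+O(L^{3/4})$ as $\rho\to1$, with an absolute implied constant.
\end{theorem}

\paragraph{Proof}
See Appendix~\ref{app:blind}.
\hfill$\Box$
\vskip 6pt

For the converse, we combine one exponential stage with stages that are usually negligible and occasionally long. A scheduler that observes the stages notices a long one almost as soon as it starts. With the stages hidden, the exponential stage conceals it for about $L$ units of service. The next lemma does the queueing calculations for such examples.

\begin{lemma}
\label{lem:ex}
Consider single-class instances indexed by $\rho\to1$. Assume that one stage is exponential with mean $1$ and that the second moment of the sum of the other stages tends to $0$. Then $\lambda\le1$, $\lambda\to1$, and the following hold:
\begin{itemize}
\item[(i)] For any $c>0$, $\ C^*\le(1+o(1))\int_0^c\dd\nu/d(\nu)+1/d(c)$;
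\item[(ii)] If $G_j(a_j)<\nu$ for all $j$ in some set of stages, then $d(\nu)\ge\eps+\lambda\sum_jE[(S_j-a_j)^+]$, where the sum is over this set;
\item[(iii)] Let $Q\ge0$ be nonincreasing, with $e^{a/2}Q(a)$ nondecreasing and $Q(L)=O(\eps/L)$. If
\begin{equation}
P\{S>a\}\le(1+o(1))\big(e^{-a}+Q(a)\big)
\label{eq:tail}
\end{equation}
uniformly in $a\ge0$, then $\bar C\ge(1-o(1))/(\eps+\int_L^\infty Q)$.
\end{itemize}
\end{lemma}

\paragraph{Proof}
The assumptions give $E[S]\ge1$, $E[S]\to1$ and $E[S^2]\to2$.

\vskip 3pt
{\em (i)} Split the integral in Lemma~\ref{lem:cost} at $c$. Use $b\le\lambda E[S^2]/2$ below $c$, and $\int b=\rho$ above $c$.

\vskip 3pt
{\em (ii)} By (\ref{eq:sandwich}), $G(j,a_j)<\nu$. Hence $S-z_\nu(0)\ge\sum_j(S_j-a_j)^+$.

\vskip 3pt
{\em (iii)} Let $T=L+\frac12\ln L$, so that $e^{-T}=\eps/\sqrt L$. Give each job the single run $[0,\min\{S,T\})$. By Lemma~\ref{lem:work} and (\ref{eq:tail}),
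\[
E[Z]\ge\frac{\lambda E[\min\{S,T\}^2]}{2D(T)}\ge\frac{1-o(1)}{\eps+\int_L^\infty Q}.
\]
On the other hand, $P\{S>a\}\ge e^{-a}$. Thus, uniformly in $a<T$,
\begin{align*}
E[\min\{S,T\}-a\mid S>a]
&\le(1+o(1))\,e^a\int_a^T\big(e^{-s}+Q(T)e^{(T-s)/2}\big)\dd s\\
&\le(1+o(1))\big(1+2Q(T)e^T\big)=1+o(1).
\end{align*}
Under the optimal policy for hidden stages, we therefore have $E[Z]\le(1+o(1))\bar C$.
\hfill$\Box$

\begin{theorem}
\label{thm:examples}
As $\rho\to1$, there are single-class instances, depending on $\rho$, of each of the following kinds:
\begin{itemize}
\item[(i)] $O((\ln L)^2)$ DHR stages, with $\bar C/C^*\ge(\frac14-o(1))L$;
\item[(ii)] One exponential stage and one DHR stage, in either order, with $\bar C/C^*\ge(\frac1{3\pi}-o(1))L$;
\item[(iii)] One exponential stage and one stage with a nonmonotone hazard rate, with $\bar C/C^*\ge(1-o(1))L$.
\end{itemize}
\end{theorem}

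\paragraph{Proof}
See Appendix~\ref{app:examples}.
\hfill$\Box$
\vskip 6pt

Theorems~\ref{thm:blind} and \ref{thm:examples}(i) together prove (\ref{eq:quarter}). An exponential stage is both IHR and DHR. So part (ii) and Theorem~\ref{thm:blind} show that the worst-case ratio is $\Theta(L)$ in three of the four cases of \cite{Aal21}, namely DHR-DHR, DHR-IHR and IHR-DHR. In the IHR-IHR case, the index never decreases during service \cite{Aal21}. First-come-first-served is then optimal, and the ratio is $1$.

\section{Conclusions}
\label{sec:concl}

Neither input of the recursion (\ref{eq:aalto}) can be dropped cheaply. Limiting it to $k$ stages costs exactly $\lceil J/k\rceil$ in the worst case, and a bounded number of index values of the remaining stages does not reduce this factor. For a single class with monotone hazard rates, hiding the stages costs $(\frac14+o(1))\ln\frac1{1-\rho}$ in the worst case.

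Some questions are not settled here. For exactly two monotone stages, we have only placed the constant between $1/(3\pi)$ and $1/4$. Theorem~\ref{thm:lower} does not cover policies that are given other statistics of the later stages, such as their means. Finally, all our results concern the open version of the problem, with Poisson arrivals.

\appendix

\section{Proof of Theorem~\ref{thm:block}}
\label{app:block}

Let $\hat Z_\nu$, $\hat b(\nu)$ and $\hat d(\nu)$ be the quantities of Lemma~\ref{lem:work} for $\hat z_\nu$. By (\ref{eq:split1}) and the equality case of Lemma~\ref{lem:work}, the cost of the block policy is at most
\[
\int_0^\infty E[\hat Z_\nu]\dd\nu=\int_0^\infty\frac{\hat b(\nu)}{\hat d(\nu)}\dd\nu.
\]
Integrate (\ref{eq:split2}) over the states that a job visits, and apply it separately to the initial state. This gives, for all $\nu$,
\[
\int_0^\nu\hat b(s)\dd s\le\int_0^\nu b(s/n)\dd s,
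\qquad
\int_0^\nu\hat d(s)\dd s\ge\int_0^\nu d(s/n)\dd s.
\]
The function $\hat d$ is nondecreasing with values in $[\eps,1]$, and $b(\cdot/n)$ is nonincreasing and integrable. By Lemmas~\ref{lem:compare}(ii) and \ref{lem:cost},
\[
\int_0^\infty\frac{\hat b(\nu)}{\hat d(\nu)}\dd\nu
\le\int_0^\infty\frac{b(\nu/n)}{d(\nu/n)}\dd\nu=nC^*.
\]
\hfill$\Box$

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

The proof has three parts. Throughout, $W$ is the steady-state total work, which is the same for all policies. All second moments in the construction are finite, so $E[W]<\infty$, and $E[W]\to\infty$ as $\rho\to1$.

\vskip 3pt
$1^\circ$ We first construct the classes. Call the stages $1,k+1,\ldots,(n-1)k+1$ the {\em key stages}. Define
\[
M_l=1+m(J+M_1+\cdots+M_{l-1}),\qquad l=1,\ldots,n.
\]
These numbers are nondecreasing in $l$ and do not depend on the parameter $\delta\in(0,1/2]$.

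The $l$th key stage has one of the types of Lemma~\ref{lem:types} with $M=M_l$. It has type $0$ with probability $\delta$, and each other type with probability $(1-\delta)/M_l$. The types of different key stages are independent, and the class of a job is the vector of its types. All other stages are exponential with mean $\delta$.

\vskip 3pt
$2^\circ$ We now bound the cost of a $(k,m)$-policy $\pi$ from below. Condition on everything that $\pi$ has observed, including its own random choices, and consider a job in stage $j$. At most one of the stages $j,\ldots,j+k-1$ is a key stage. By Lemma~\ref{lem:types}(i), its mean remaining service time is at most $1$.

Suppose that the $l$th key stage has not yet been disclosed. So far, the pair consisting of the current stage and its index has taken at most $J+M_1+\cdots+M_{l-1}$ values. Hence fewer than $M_l$ queries have been made about this job. The undisclosed stage has affected the observations only through the answers to these queries. Its conditional type distribution is therefore the prior restricted to the types consistent with the answers.

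Some interval $I_i$ of this stage has not been queried. By Lemma~\ref{lem:types}(ii), if type $0$ is consistent with the answers, then so is type $i$. The conditional probability of type $0$ is thus at most
\[
\frac\delta{\delta+(1-\delta)/M_l}\le M_l\delta,
\]
and the conditional mean service time of the stage is at most $(M_n+3)\delta$.

Consequently, every job present has conditional mean remaining service time at most $1+J(M_n+3)\delta$. At any load,
\begin{equation}
C^\pi\ge\frac{E[W]}{1+J(M_n+3)\delta}.
\label{eq:lowpi}
\end{equation}

\vskip 3pt
$3^\circ$ Finally, we bound $C^*$ from above. Call a job {\em long} if all its key stages have type $0$. Long jobs form a fraction $\delta^n$ of the arrivals, and their mean service time is at least $ne^{-M_n\delta}$. Give preemptive priority to the other jobs, and serve each of the two groups in order of arrival.

The load of the other jobs stays bounded away from $1$, so their mean number is $O(1)$ as $\rho\to1$ with $\delta$ fixed. At most one long job present has received any service. Hence
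\[
C^*\le\frac{E[W]}{ne^{-M_n\delta}}+O(1).
\]
Together with (\ref{eq:lowpi}), this gives
\[
\liminf_{\rho\to1}\ \inf_\pi\frac{C^\pi}{C^*}\ge\frac{ne^{-M_n\delta}}{1+J(M_n+3)\delta},
\]
where the infimum is over $(k,m)$-policies. The right hand side exceeds $c$ when $\delta$ is small enough.
\hfill$\Box$

\section{Proof of Theorem~\ref{thm:blind}}
\label{app:blind}

Rescale time so that $E[S]=1$. Let $Y$ have density $P\{S>y\}$. For any function $f\ge0$,
\begin{equation}
\lambda E\Big[\int_0^Sf(S-t)\dd t\Big]=\rho E[f(Y)].
\label{eq:excess}
\end{equation}
Define
\[
F(y)=y\int_0^{1/y}\frac{\dd x}{d(x)}.
\]

\vskip 3pt
$1^\circ$ We first bound $C^*$ from below. Given that the remaining service time is $R$, any stopping rule pays at least $\min\{\nu R,1\}$ in the relaxed problem. By (\ref{eq:B}) and (\ref{eq:excess}),
\[
\int_0^\nu b\ge\rho E[\min\{\nu Y,1\}]=\int_0^\nu\rho E[Y1_{\{s<1/Y\}}]\dd s.
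\]
Lemma~\ref{lem:compare}(i) with $w=1/d$ now gives
\begin{equation}
C^*\ge\rho E[F(Y)].
\label{eq:Clow}
\end{equation}

\vskip 3pt
$2^\circ$ Next we bound $\bar C$ from above. The rule that stops after $A/\nu$ units of service pays $\min\{\nu R,A\}+1_{\{\nu R>A\}}\le\alpha\min\{\nu R,A\}$. In the same way as in $1^\circ$,
\[
\int_0^\nu\bar b\le\int_0^\nu\alpha\rho E[Y1_{\{s<A/Y\}}]\dd s.
\]
By Lemma~\ref{lem:compare}(i) with $w=1/\bar d$, followed by Lemma~\ref{lem:theta}(i),
\begin{equation}
\bar C\le\alpha^2\rho\,E\Big[Y\int_0^{A/Y}\frac{\dd\nu}{D(\theta(\nu))}\Big].
\label{eq:Cup}
\end{equation}

\vskip 3pt
$3^\circ$ Fix $y>0$ and let $y'=\max\{y,1\}$. If $\theta(\nu)\ge A^2y'$, then $A/\theta(\nu)\le1/y$, and Lemma~\ref{lem:mono} gives
\[
\frac1{D(\theta(\nu))}\le\kappa\int_0^{1/y}\theta(\nu)\,1_{\{1/A\le x\theta(\nu)\le A\}}\frac{\dd x}{d(x)}.
\]
If $\theta(\nu)<A^2y'$, then the monotonicity of $D$ and Lemma~\ref{lem:mono} give
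\[
\frac1{D(\theta(\nu))}\le\frac1{D(A^2y')}\le\kappa A^2F(y').
\]
Integrating over $\nu\in(0,A/y)$ and using Lemma~\ref{lem:theta}(ii), we obtain
\begin{equation}
y\int_0^{A/y}\frac{\dd\nu}{D(\theta(\nu))}\le\kappa\alpha(L+4\ln A)F(y)+\kappa A^3F(y').
\label{eq:fixedy}
\end{equation}

\vskip 3pt
$4^\circ$ Since $1/d$ is positive and nonincreasing, $F(y)\ge\min\{y,1\}F(1)$. The density of $Y$ is at most $1$, so $E[\min\{Y,1\}]\ge1/2$. Thus $F(1)\le2E[F(Y)]$, and
\[
E[F(\max\{Y,1\})]\le E[F(Y)]+F(1)\le3E[F(Y)].
\]
Combining this with (\ref{eq:Clow})--(\ref{eq:fixedy}) proves the first claim. The second follows by choosing $A=L^{1/4}$.
\hfill$\Box$

\section{Proof of Theorem~\ref{thm:examples}}
\label{app:examples}

Let $U$ be the service time of the exponential stage, which has mean $1$, and let $\eta=1/L$. We specify every other stage through the distribution of $V_j=(S_j-\eta)^+$. On $[0,\eta)$, its hazard rate is the constant $L\ln(1/p_j)$, where $p_j=P\{V_j>0\}$. For $\rho$ close to $1$, this constant exceeds the later hazard rates in parts (i) and (ii), so those stages are DHR. The order of the stages plays no role below. We repeatedly use the fact that $\eps=e^{-L}$ times any power of $L$ tends to $0$.

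\vskip 6pt
{\em (i)} Let $\delta=1/\ln L$, $N=\lceil4(\ln L)^2\rceil$, $y_j=j\delta$ and $x_j=y_j/L$. Note that $e^{y_N/2}=\Theta(L^2)$. For $j=1,\ldots,N$, let $V_j$ be exponential with rate $x_j$ with probability
\[
p_j=\eps x_j\big(e^{y_j/2}-e^{y_{j-1}/2}\big),
\]
and $0$ otherwise. Then $N\eta\to0$, $N\sum_jp_j\to0$ and $E[(\sum_jV_j)^2]\to0$, so Lemma~\ref{lem:ex} applies.

We verify (\ref{eq:tail}) with $Q(a)=\sum_jp_je^{-x_ja}$. The event that $S>a$ and all $V_j$ vanish has probability at most $e^{N\eta-a}$. The event that $S>a$ and $j$ is the smallest index with $V_j>0$ has probability at most
\[
p_je^{-x_ja}E\big[e^{x_j(N\eta+U+\sum_{i>j}V_i)}\big]
=p_je^{-x_ja}\,\frac{e^{x_jN\eta}}{1-x_j}\prod_{i>j}\Big(1+\frac{p_ix_j}{x_i-x_j}\Big).
\]
Since $x_j/(x_i-x_j)\le N$ and $x_N\to0$, this is $(1+o(1))p_je^{-x_ja}$, uniformly in $j$ and $a$. This proves (\ref{eq:tail}). The function $e^{a/2}Q(a)$ is nondecreasing, and
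\begin{align*}
Q(L)&\le\frac\eps L\sum_j\frac\delta2y_je^{-y_j/2}=O(\eps/L),\\
\int_L^\infty Q&=\eps\sum_je^{-y_j}\big(e^{y_j/2}-e^{y_{j-1}/2}\big)
\le\eps\int_0^\infty\tfrac12e^{-y/2}\dd y=\eps.
\end{align*}
By Lemma~\ref{lem:ex}(iii), $\bar C\ge(1-o(1))/(2\eps)$.

We have $G_i(\eta)=x_i$. By Lemma~\ref{lem:ex}(ii), for $0\le j\le N$ and $\nu>x_j$,
\[
d(\nu)\ge\eps+\lambda\sum_{i\le j}\frac{p_i}{x_i}\ge\lambda\eps e^{y_j/2}.
\]
Lemma~\ref{lem:ex}(i) with $c=x_{N+1}$ now gives
\[
C^*\le(1+o(1))\frac\delta{\eps L}\sum_{j\ge0}e^{-j\delta/2}+O\Big(\frac1{\eps L^2}\Big)=\frac{2+o(1)}{\eps L}.
\]
Hence $\bar C/C^*\ge(\frac14-o(1))L$.

\vskip 6pt
{\em (ii)} Let $s=L^{1/3}$, and let the second stage be specified by
\[
P\{V>a\}=Q(a)=\frac{2\eps L^2}{(a+s)^3},\qquad a\ge0.
\]
Its hazard rate at attained service $\eta+a$ is $3/(a+s)\le3/s$. In addition, $E[V^2]\to0$, $Q(L)\le2\eps/L$ and $\int_a^\infty Q=\eps L^2/(a+s)^2$. Condition (\ref{eq:tail}) holds, because
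\[
P\{S>a\}\le e^{\eta-a}+E\big[Q((a-\eta-U)^+)\big]\le e^{\eta-a}+Q(a)E\big[e^{3(\eta+U)/s}\big].
\]
Since $\int_L^\infty Q\le\eps$, Lemma~\ref{lem:ex}(iii) gives $\bar C\ge(1-o(1))/(2\eps)$.

By Lemma~\ref{lem:ex}(ii), $d(\nu)\ge\lambda\eps(1+L^2\nu^2/9)$ for $\nu\le3/s$. Lemma~\ref{lem:ex}(i) with $c=3/s$ gives
\[
C^*\le\frac{1+o(1)}\eps\int_0^\infty\frac{\dd\nu}{1+L^2\nu^2/9}+O\Big(\frac1{\eps L^{4/3}}\Big)
=\frac{3\pi+o(1)}{2\eps L}.
\]
Hence $\bar C/C^*\ge(\frac1{3\pi}-o(1))L$.

\vskip 6pt
{\em (iii)} Let $T=L-3\ln L$ and $p=\eps L$. Let $V$ be uniform on $[T,T+1]$ with probability $p$, and $0$ otherwise. Then $E[V^2]\to0$ and $pe^T=L^{-2}$, so
\[
P\{S>a\}\le e^{\eta-a}E[e^V]\le(1+o(1))e^{-a}.
\]
Lemma~\ref{lem:ex}(iii) with $Q=0$ gives $\bar C\ge(1-o(1))/\eps$.

The index of the nonmonotone stage at attained service $\eta$ is at most $1/T$. For $c=1/(T-1)$, Lemma~\ref{lem:ex}(ii) gives $d(c)\ge\lambda pT$. By Lemma~\ref{lem:ex}(i) and $d\ge\eps$,
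\[
C^*\le\frac{1+o(1)}{\eps(T-1)}+\frac1{\lambda pT}=\frac{1+o(1)}{\eps L}.
\]
Hence $\bar C/C^*\ge(1-o(1))L$.
\hfill$\Box$

\end{document}
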